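# A Short Proof of Consistency for Score-Based Model Selection in Reweighted Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reweighted Bayesian information criterion (rBIC) of Chen and Shpitser (2026) scores exponential family models for a distribution that is accessible only through weights. Their main theorem states that the rBIC is consistent even when the weights are estimated. We derive this theorem from one convexity inequality for a single observation. Summing the inequality bounds the whole weighted log-likelihood by two sample averages, so no estimator has to be analyzed. The same lines handle known and estimated weights, and marginal and conditional models. They also improve the condition on the penalty from $\alpha_d>1-\alpha_W$ to $\alpha_d\ge 1-2\alpha_W$, which we show is sharp.

## 1 Introduction

The Bayesian information criterion (BIC) of Schwarz (1978) ranks models by weighing fit against dimension. Haughton (1988) showed that it is *consistent* in exponential families: in large samples it prefers a correct model to an incorrect one, and the smaller of two correct models.

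In causal inference, the distribution to be modeled is often a reweighted version of the one that was sampled. For this setting, Chen and Shpitser (2026) introduced the rBIC, which combines a weighted log-likelihood with a penalty of order $n^{\alpha_d}$. Their main result, Theorem 5.2, concerns weights estimated with root-mean-square error $o_p(n^{-\alpha_W})$. It states that the rBIC is consistent if $\alpha_W>0$, $0<\alpha_d<1$ and $\alpha_d>1-\alpha_W$.

Their proof has seven lemmas and four stages. It treats the classical BIC through the convergence rate of the maximum likelihood estimator (MLE), reduces conditional models to joint ones, and repeats both steps with known weights. It then passes to estimated weights by showing that each model's maximized likelihood is locally Lipschitz. We replace all four stages by one upper bound on the likelihood ratio against the truth. The bound holds at every parameter value and does not involve the candidate models.

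Section 2 illustrates the idea, Section 3 fixes the setting, and Section 4 states the results. Appendix A compares our hypotheses with those of Chen and Shpitser. The complete proof of the theorem is Appendix B.2.

We make three contributions:

- We prove the theorem using convexity, Taylor's theorem, the Cauchy–Schwarz and Chebyshev inequalities, and the ordinary law of large numbers.
- We find the exact range of valid exponents $\alpha_d$, and show that the classical $\log n$ penalty suffices for weights estimated at the parametric rate.
- We cover continuous conditioning variables. For these, the original reduction to a joint model produces a family whose dimension grows with $n$.

**Related work.** Three ingredients are borrowed. Comparing each model with the true parameter goes back at least to Haughton (1988). Extending a local bound along rays by convexity is the device of Hjort and Pollard (1993, Lemma 2). The Cauchy–Schwarz bound on the weight error is that of Chen and Shpitser.

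General consistency theorems for penalized likelihoods (Nishii, 1988; Sin and White, 1996) rest on the asymptotics of the fitted parameters. Consistent criteria are also known for survey weights (Xu et al., 2013) and for structural mean models with estimated nuisance functions (Orihara et al., 2024). The method of Hjort and Pollard shortens such analyses, but still passes through a locally uniform approximation of a random function. Our main proof needs no such approximation.

The closest inequalities to ours are the almost strong convexity bound of Kakade et al. (2009) and the self-concordance bounds of Bach (2010) and Ostrovskii and Bach (2018). They retain the true curvature, at the price of controlling higher cumulants or third derivatives. Consistency needs only *some* positive curvature, which takes a few lines to obtain. Finally, it is known that nuisance error enters a curved excess risk through its square (Foster and Syrgkanis, 2019; van der Laan, 2026, Theorem 8). Our improved exponent is an instance of that effect.

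## 2 Motivating Examples

**Example 1** (A Normal Mean). Let $X\sim\mathcal N(0,1)$ in the reweighted distribution, and compare the models $M_1=\mathbb R$ and $M_2=\{0\}$ for its mean. If the estimated weights sum to $n$ and $m_n$ is the weighted sample mean, the rBIC of $M_1$ minus that of $M_2$ is

$$\tfrac12\big(nm_n^2-n^{\alpha_d}\big).\tag{1}$$

The weights enter through a single average, and that average is squared.

**Example 2** (A Continuous Dose). Let a binary outcome have log-odds $\beta_0+\beta_1z$ at dose $z$. The weighted log-likelihood now contains $\sum_i\hat W_i\log(1+e^{\beta_0+\beta_1Z_i})$. This is a different average for each $\beta$, and its curvature vanishes at infinity. There is no formula like (1). We will see that the log-likelihood nevertheless lies below a function that is almost as simple.

## 3 Problem Setup

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. An event holds *with high probability* if its probability tends to one.

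**Background on reweighting.** The triples $(X_i,Z_i,w_i)$ are independent copies of $(X,Z,w)$, where $w>0$ and $\mathbb Ew=1$. The reweighted distribution $q$ is defined by $\mathbb E_qf=\mathbb E[wf]$. The oracle weights are $W_i=w_i/\bar w$, where $\bar w=n^{-1}\sum_iw_i$. The estimated weights $\hat W_i$ may depend on the whole sample. Their error is

$$e_n=\Big(\frac1n\sum_{i=1}^n(\hat W_i-W_i)^2\Big)^{1/2}.$$

**Background on exponential families.** Consider the densities $h(x)\exp[T(x)^\top\theta-b(\theta)]$ with natural parameter space $\Theta$. On the convex set $\operatorname{int}\Theta$, the function $b$ is smooth and convex, and $\nabla b$ and $\nabla^2b$ are the mean and covariance of $T$ (Barndorff-Nielsen, 1978, Chapters 7–8).

Given $Z=z$, the natural parameter is $\theta(z)=\Phi(z)\beta$ for a known measurable matrix $\Phi(z)$. One observation has log-likelihood

$$\ell(\beta)=\log h(X)+T(X)^\top\Phi(Z)\beta-b(\Phi(Z)\beta).$$

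Let $B=\{\beta\in\mathbb R^k:\Phi(z)\beta\in\operatorname{int}\Theta\text{ for all }z\}$, and let $\beta^*\in B$ give the law of $X$ given $Z$ under $q$. A *model* is any nonempty set $M_r\subseteq B$ with an assigned dimension $d_r$. Models may be curved, unbounded or non-nested. This setup includes:

- **Marginal models.** If $Z=\emptyset$, take $\Phi=I$.
- **Arbitrary dependence on a finite-valued $Z$.** Let $\beta$ stack the vectors $\theta(z)$, and let $\Phi(z)$ select the block for $z$.
- **Regression on a general $Z$.** Examples are logistic, Poisson and Gaussian regression, the last with known or unknown variance.

Proposition 4.2 treats nonlinear dependence on a general $Z$.

**Regularity conditions.** The gradient of $\ell$ at the truth is

$$s=\Phi(Z)^\top\big[T(X)-\nabla b(\Phi(Z)\beta^*)\big],\qquad\text{so that }\ \mathbb E_q[s\mid Z]=0.$$

We assume the following.

- **(C1)** $\nabla^2b\succ0$ on $\operatorname{int}\Theta$, and $\Phi(Z)u=0$ almost surely only if $u=0$.
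- **(C2)** $\mathbb E|s|^2<\infty$ and $\mathbb E|ws|^2<\infty$.
- **(C3)** A model that does not contain $\beta^*$ is at positive distance from it.
- **(C4)** If $Z$ takes infinitely many values, the $\hat W_i$ are nonnegative.

Conditions (C1)–(C3) spell out what the original proof uses. Condition (C4) is vacuous for empty or finite-valued $Z$, and otherwise the theorem fails without it. See Appendix A.1.

## 4 The Reweighted BIC and Consistency

We first recall the definitions of Chen and Shpitser, with a general penalty sequence.

**Definition 4.1** (rBIC). Given $a_n>0$, the score of a model is

$$\gamma(M_r)=\sup_{\beta\in M_r}\sum_{i=1}^n\hat W_i\,\ell_i(\beta)-\frac{d_r}{2}a_n.$$

The original rBIC has $a_n=n^{\alpha_d}$. The supremum is the value at the reweighted MLE whenever that exists.

**Definition 4.2** (Consistent Scoring Criterion). The score is *consistent* if $\gamma(M_1)<\gamma(M_2)$ with high probability in each of two cases:

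- (i) $\beta^*\in M_2\setminus M_1$;
- (ii) $\beta^*\in M_1\cap M_2$ and $d_2<d_1$.

**Theorem 4.1** (Consistency with Estimated Weights). *Assume (C1)–(C4). The rBIC is consistent if*

$$a_n\to\infty,\qquad a_n=o(n),\qquad ne_n^2=o_p(a_n).\tag{2}$$

All proofs are in Appendix B. As in Example 1, a model can outfit the truth by at most $O_p(1+ne_n^2)$, while an incorrect model falls short by a multiple of $n$. Condition (2) places the penalty between these two scales.

**Corollary 4.1** (Choice of Penalty). *Under (C1)–(C4), the rBIC is consistent in each of these cases:*

- *(a) $e_n=o_p(n^{-\alpha_W})$ and $a_n=n^{\alpha_d}$, where $0<\alpha_d<1$ and $\alpha_d\ge1-2\alpha_W$;*
- *(b) $e_n=O_p(n^{-1/2})$ and $a_n=\log n$.*

Since $1-2\alpha_W<1-\alpha_W$, part (a) contains Theorem 5.2 of Chen and Shpitser. Taking $e_n=0$ gives their Theorem 5.1 on oracle weights. Part (b) with unit weights gives their Theorem 4.1 and Corollary 4.1 on the classical BIC. For weights learned at rate $o_p(n^{-1/4})$, the required exponent drops from above $3/4$ to $1/2$.

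The range in part (a) cannot be enlarged.

**Proposition 4.1** (Sharpness). *Let $\alpha_W>0$ and $0<\alpha_d<1-2\alpha_W$. In Example 1 there are positive estimated weights, summing to $n$ and with $e_n=o_p(n^{-\alpha_W})$, for which the rBIC prefers the larger model with high probability.*

It remains to consider a nonlinear parameterization $\theta(z)=\eta(z,\beta)$ when $Z$ takes infinitely many values. Here the exponential family assumption alone does not give consistency (Appendix A.2). Chen and Shpitser assume throughout that the MLEs are well behaved. The next statement makes that assumption precise in the usual way.

**Proposition 4.2** (Nonlinear Dependence). *Define $\ell$ with $\eta(z,\beta)$ in place of $\Phi(z)\beta$, and put $s=\nabla\ell(\beta^*)$. Assume (C2), (C3) and (2). Suppose that a compact convex set $K$, with $\beta^*$ in its interior, has these properties:*

- *(a) On a neighborhood of $K$, each $\eta(z,\cdot)$ is twice continuously differentiable with values in $\operatorname{int}\Theta$. The envelope $F=\sup_K\|\nabla^2\ell\|$ satisfies $\mathbb E[F^2+wF]<\infty$.*
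- *(b) The information matrix $-\mathbb E_q\nabla^2\ell(\beta^*)$ is positive definite, and no other point of $K$ gives the true conditional law.*
- *(c) With high probability, each model has a reweighted MLE in $K$.*

*Then the rBIC is consistent.*

## 5 Conclusion

Consistency of the rBIC follows from two facts: the weighted gradient at the truth is small, and the weighted log-likelihood has some positive curvature. Each is a statement about one sample average. The constants in our bound are crude, since they play no role in the limit. Can they be made explicit enough to let the dimension grow with $n$? What is the exact range of penalties when neither model contains the truth, as can happen during a greedy search?

### AI Use Statement

This paper and its proofs were written by an AI model.

# Appendix

Appendix A discusses the hypotheses. Appendix B contains the proofs and can be read without it.

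## A Additional Details and Examples

### A.1 The Regularity Conditions

**(C1)** is positive definiteness of the Fisher information, which is Condition 4 in Appendix A.1 of Chen and Shpitser. Indeed, the kernel of $\nabla^2b(\theta)$ consists of the directions in which $T$ is constant. It does not depend on $\theta$ and can be projected out. The information $\mathbb E_q[\Phi^\top\nabla^2b\,\Phi]$ is then positive definite exactly when the second half of (C1) holds.

**(C2)** corresponds to the two moment bounds in their proof. For $Z=\emptyset$, we have $s=T-\mathbb E_qT$. They use $\mathbb E|T|^2<\infty$ in the Cauchy–Schwarz step. They use a finite variance of the weighted statistic to obtain $n^{-1}\sum_iW_is_i=O_p(n^{-1/2})$. We use (C2) for the same two purposes.

Because the weights are normalized, the relevant variance is that of $ws$ and not of $wT$. To see this, let $T=X$ be a fair coin. Set $w=1$ if $X=1$ and $w=V$ if $X=0$, where $V>0$ is independent of $X$, has mean one, and satisfies $P(V>t)\sim ct^{-4/3}$. Then $wT$ is bounded and the coin is fair under $q$.

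With oracle weights, the weighted mean $m_n$ is such that $n^{1/4}(m_n-\frac12)$ has a continuous stable limit law (Feller, 1971, XVII.5). By Pinsker's inequality, the unrestricted model gains at least $2n(m_n-\frac12)^2$ over the fair coin. It therefore wins with high probability for every $\alpha_d<1/2$.

**(C3)** is used in their proof when a neighborhood of the truth is chosen disjoint from $M_1$. It is needed because $\mathbb R$ and $\mathbb R\setminus\{0\}$ receive equal scores in Example 1.

**(C4)** holds whenever the weights are ratios of fitted densities. To see that it is needed, let $w=1$, let $Z$ be uniform on $(0,1)$, and let $X$ be Poisson with log-mean $\beta Z$, where $\beta^*=0$. Move two units of weight from the observation with the largest $Z_i$ to another one. Then $e_n=\sqrt{8/n}$, but the weighted log-likelihood tends to $+\infty$ as $\beta\to\infty$. So $\mathbb R$ always beats $\{0\}$.

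### A.2 Example of Failure under Unrestricted Nonlinear Dependence

Take unit weights, $Z$ uniform on $(0,1)$, and $X\mid Z\sim\mathcal N(\sin\beta Z,1)$ with $\beta^*=0$. Almost surely, $Z_1,\dots,Z_n$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the vectors $(\sin\beta Z_i)_{i\le n}$, for $\beta\in\mathbb R$, are then dense in $[-1,1]^n$. The one-dimensional model $\mathbb R$ thus gains $\sum_i\max_{|c|\le1}(cX_i-c^2/2)$ over $\{0\}$. This grows linearly in $n$ and defeats every penalty $a_n=o(n)$.

## B Proofs of Theorems and Propositions

### B.1 Proof Intuition for Theorem 4.1

The log-likelihood ratio of one observation is a linear term minus a convex remainder. The remainder grows quadratically near the truth, and hence at least linearly farther out. The meaning of "near" varies with $z$. We let each observation use its own radius and absorb that radius into a bounded matrix $G(z)$. After summing, the data enter only through the weighted averages of $s$ and $G$.

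### B.2 Proof of Theorem 4.1

For $\beta\in B$, write $u=\beta-\beta^*$. For a given $z$, abbreviate $\Phi=\Phi(z)$ and $\theta=\Phi\beta^*$, and put

$$D_z(u)=b(\theta+\Phi u)-b(\theta)-\nabla b(\theta)^\top\Phi u.$$

By the definitions of $\ell$ and $s$,

$$\ell(\beta)-\ell(\beta^*)=s^\top u-D_Z(u).\tag{3}$$

**Lemma B.1** (Curvature of One Observation). *There is a bounded measurable symmetric matrix $G(z)$, with $\mathbb E_qG(Z)\succ0$, such that for all $z$ and all $\beta\in B$,*

$$D_z(u)\ge\frac{u^\top G(z)u}{\max(1,|u|)}.$$

*Proof.* Let $\kappa$ be the largest of $1,\frac12,\frac13,\dots$ such that the closed ball of radius $\kappa$ about $\theta$ lies in $\operatorname{int}\Theta$ and $\nabla^2b\succ2\kappa I$ on that ball. It exists by (C1) and continuity. It is measurable in $z$, because each candidate value works for an open set of $\theta$. Set

$$\tau=\frac{\kappa}{(1+\|\Phi\|^2)\max(1,|u|)},\qquad G(z)=\frac{\kappa^2\,\Phi^\top\Phi}{1+\|\Phi\|^2}.$$

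Then $0<\tau\le1$ and $|\tau\Phi u|\le\kappa$. The function $D_z$ is convex and vanishes at $0$. Convexity, followed by Taylor's theorem inside the ball, gives

$$D_z(u)\ \ge\ \frac{D_z(\tau u)}{\tau}\ \ge\ \kappa\tau|\Phi u|^2\ =\ \frac{u^\top G(z)u}{\max(1,|u|)}.$$

Clearly $0\preceq G\preceq I$. Since $w$ and $\kappa$ are positive, $v^\top\mathbb E_q[G]v=0$ forces $\Phi(Z)v=0$ almost surely, and so $v=0$ by (C1). ∎

Now define

$$L_n(\beta)=\frac1n\sum_i\hat W_i\big[\ell_i(\beta)-\ell_i(\beta^*)\big],\qquad S_n=\frac1n\sum_i\hat W_is_i.$$

**Lemma B.2** (Bound on the Likelihood Ratio). *We have $n|S_n|^2=o_p(a_n)$. Moreover, there is a constant $\lambda>0$ such that, with high probability,*

$$L_n(\beta)\le|u|\,\big(|S_n|-\lambda\min(1,|u|)\big)\qquad\text{for all }\beta\in B.\tag{4}$$

*Proof.* Let $f$ be a function of one observation with $\mathbb E|f|^2<\infty$. By Cauchy–Schwarz,

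$$\Big|\frac1n\sum_i\hat W_if_i-\frac1{n\bar w}\sum_iw_if_i\Big|\le e_n\Big(\frac1n\sum_i|f_i|^2\Big)^{1/2}=e_n\,O_p(1).\tag{5}$$

Here $\bar w\to1$ by the law of large numbers, and $e_n=o_p(1)$ by (2).

First take $f=s$. The vectors $w_is_i$ have mean zero and finite variance, so their average is $O_p(n^{-1/2})$ by Chebyshev's inequality. Hence $n|S_n|^2=(1+ne_n^2)\,O_p(1)$, which is $o_p(a_n)$ by (2).

Next take $f$ to be each entry of $G(Z)$. By the law of large numbers, $G_n=n^{-1}\sum_i\hat W_iG(Z_i)$ tends to $\mathbb E_qG$ in probability. Let $2\lambda$ be the least eigenvalue of $\mathbb E_qG$. Then $G_n\succeq\lambda I$ with high probability.

Also with high probability, the total weight $\sum_{i:Z_i=z}\hat W_i$ at every $z$ is nonnegative. For finite-valued $Z$, this follows from (5) with $f=\mathbb I(Z=z)$. Otherwise it follows from (C4). We may therefore multiply the inequality of Lemma B.1 by these totals and sum over $z$. With (3), this gives

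$$L_n(\beta)\le S_n^\top u-\frac{u^\top G_nu}{\max(1,|u|)}\le|S_n||u|-\lambda|u|\min(1,|u|).\qquad∎$$

*Proof of Theorem 4.1.* In both cases of Definition 4.2, $M_2$ contains $\beta^*$, and $L_n(\beta^*)=0$. Therefore

$$\gamma(M_2)-\gamma(M_1)\ \ge\ \frac{d_1-d_2}{2}\,a_n-n\sup_{M_1}L_n.\tag{6}$$

In case (i), use (C3) to choose $\delta\in(0,1]$ with $|u|\ge\delta$ on $M_1$. In case (ii), put $\delta=1$. By Lemma B.2 and $a_n=o(n)$, with high probability (4) holds and $|S_n|\le\lambda\delta/2$. We work on this event.

In case (i), (4) gives $L_n\le-\lambda\delta^2/2$ on $M_1$. Since $a_n=o(n)$, the right side of (6) is positive for large $n$.

In case (ii), the bound in (4) is negative for $|u|>1$. For $|u|\le1$ it equals $|S_n||u|-\lambda|u|^2$, which is at most $|S_n|^2/(4\lambda)$. So $n\sup_{M_1}L_n\le n|S_n|^2/(4\lambda)=o_p(a_n)$. Since $d_1>d_2$, the right side of (6) is positive with high probability. ∎

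### B.3 Proof of Corollary 4.1

In both cases $a_n\to\infty$ and $a_n=o(n)$. In (a), $ne_n^2=o_p(n^{1-2\alpha_W})=o_p(n^{\alpha_d})$. In (b), $ne_n^2=O_p(1)=o_p(\log n)$. Thus (2) holds. ∎

### B.4 Proof of Proposition 4.1

Let $w=1$, and choose $a$ with $\alpha_W<a<(1-\alpha_d)/2$. Put $\xi_i=\mathbb I(X_i>0)$ and $\hat W_i=1+n^{-a}(\xi_i-\bar\xi)$. These weights are positive, sum to $n$, and have $e_n\le n^{-a}=o(n^{-\alpha_W})$. Since $a<1/2$,

$$n^am_n=n^a\bar X+\frac1n\sum_i(\xi_i-\bar\xi)X_i\ \xrightarrow{p}\ (2\pi)^{-1/2}.$$

As $1-2a>\alpha_d$, the difference (1) tends to $+\infty$ in probability. ∎

### B.5 Proof of Proposition 4.2

By (c), we may replace each model by its intersection with $K$. It then suffices to establish Lemma B.2 on $K$, since the last step of Appendix B.2 uses only that lemma, (C3) and (2).

The argument for this is classical and relies on the uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). That law concerns a function of one observation that is continuous in $\beta$ on a compact set and dominated by an integrable variable. It states that the mean of the function is continuous, and that its sample average converges to the mean uniformly in probability.

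By the chain rule, $s=\partial_\beta\eta(Z,\beta^*)^\top[T(X)-\nabla b(\eta(Z,\beta^*))]$. So $\mathbb E_qs=0$, and $n|S_n|^2=o_p(a_n)$ as before. Taylor's formula gives

$$\ell(\beta)-\ell(\beta^*)=s^\top u-u^\top H(\beta)u,\qquad H(\beta)=-\int_0^1(1-t)\,\nabla^2\ell(\beta^*+tu)\,dt,$$

with $\|H(\beta)\|\le F$. Apply (5) with the envelope $F$, and apply the uniform law to $wH(\beta)$. Then $n^{-1}\sum_i\hat W_iH_i(\beta)$ converges in probability, uniformly on $K$, to the continuous function $J(\beta)=\mathbb E_qH(\beta)$.

The quantity $u^\top J(\beta)u=\mathbb E_q[\ell(\beta^*)-\ell(\beta)]$ is a Kullback–Leibler divergence, so by (b) it is positive for $u\ne0$. Its ratio to $|u|^2$ is bounded away from zero near $\beta^*$ because $J(\beta^*)\succ0$, and on the rest of $K$ by compactness. Let $2\lambda>0$ be a lower bound for this ratio. With high probability, $L_n(\beta)\le|S_n||u|-\lambda|u|^2$ throughout $K$, which implies (4) there. ∎
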